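\documentclass{article}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\KL}{\mathop{\mathrm{KL}}\nolimits}
\newcommand{\TV}{\mathop{\mathrm{TV}}\nolimits}
\newcommand{\supp}{\mathop{\mathrm{supp}}\nolimits}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dist}{\mathsf d}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A note on sampling without the normalising constant: uniqueness of the
Kullback--Leibler divergence for every metric and every implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
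\maketitle

\begin{abstract}
A density known up to a constant is often sampled by following the gradient flow of a divergence. Crucinio showed that, for the usual metrics, the Kullback--Leibler (KL) divergence is the only separable Bregman divergence whose flow is unchanged when the target is rescaled. This leaves open whether a different metric, or a less direct implementation, could make another Bregman divergence usable. We show that neither can. If a dynamics never increases such a divergence on log-smooth targets, and can be simulated by a black-box algorithm which halts, then from some initial law it fails to converge even to a Gaussian. This remains true when the normalising constant is known to any fixed relative accuracy. For $\beta$-divergences we prove a lower bound of $2^d$ queries on targets which are Gaussian outside a ball of radius $O(\sqrt d)$. We also characterise KL among non-separable symmetric Bregman divergences on a countable space and, under a local invariance condition, among all lower semicontinuous divergences.
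\end{abstract}

\section{Introduction}

In most sampling problems one can evaluate a function $\gamma=Z\pi$, where $\pi$ is the target density and the constant $Z$ is unknown. Many samplers are obtained by choosing a divergence $D(\cdot|\pi)$ and a metric on probability measures, and then discretising the resulting gradient flow \citep{jko,ags}. The divergence is nearly always the reverse Kullback--Leibler (KL) divergence, whose Wasserstein gradient flow is the law of the Langevin diffusion.

Two results support this choice. Both concern the condition
\begin{equation}\label{eq:plugin}
D(\mu|c\pi)-D(\mu|\pi)\quad\text{is independent of $\mu$, for all $\pi$ and all $c>0$,}
\end{equation}
which says that $\gamma$ may be substituted for $\pi$ in the first variation of $D$. Up to a factor, only KL satisfies \eqref{eq:plugin} among $f$-divergences \citep[Theorem~3.1]{chen} and among separable Bregman divergences \citep[Proposition~1]{crucinio}. Outside these families, flows free of $Z$ arise from the kernel Stein discrepancy \citep{korba} and the log-variance divergence \citep{wangyu}.

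Failure of \eqref{eq:plugin} rules out one implementation, direct substitution, for metrics which do not depend on the target. It does not show that $Z$ is needed. For instance, the $\chi^2$ divergence violates \eqref{eq:plugin}. Yet the Fokker--Planck equation $\partial_t\mu_t=\nabla\cdot(\pi\nabla(\mu_t/\pi))$, which does not involve $Z$, is the gradient flow of $\chi^2/2$ for the $\pi$-weighted $H^{-1}$ metric; see \citet{chewi} for a related use of target-dependent kernels. So uniqueness among $f$-divergences is lost when the metric is free. One could also try to estimate $Z$ while the algorithm runs.

In this note we prove that uniqueness among Bregman divergences survives both changes. In our main result (Proposition~\ref{prop:main}), the gradient flow is replaced by any dynamics which does not increase the divergence, and substitution is replaced by any black-box algorithm which halts. The algorithm may even be told $Z$ up to an arbitrarily small relative error. Unless the divergence is KL, such a dynamics does not converge from every initial law. Proposition~\ref{prop:exp} gives a quantitative version, exponential in the dimension. Section~\ref{sec:conditions} removes separability, and then the Bregman structure itself.

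The proofs of Propositions~\ref{prop:main} and~\ref{prop:exp} hide a mode where the algorithm is unlikely to look. This device is standard in lower bounds for sampling \citep{ge,hezhang}, where it shows that the target with the hidden mode is hard to sample. Here the failure occurs on the original target, which can be a Gaussian, and it depends on the divergence. Also related is the theorem of \citet{jiao} that, on three or more points, KL is the only Bregman divergence satisfying the data processing inequality. That hypothesis concerns all Markov kernels. Ours concerns one dynamics, which may be nonlinear and designed for the divergence at hand.

\subsection*{Notation}
We identify measures with their densities. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\dist$ for the bounded Lipschitz distance, which metrises weak convergence and satisfies $\dist\le2\TV$. For $\Lambda>0$, let $\cT_\Lambda$ be the set of probability densities $e^{-V}$ on $\R^d$ such that $V$ is smooth, $\|\nabla^2V\|\le\Lambda$, and, for some $m>0$, $\nabla^2V\succeq mI$ outside a compact set. For $\delta>0$ let
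\[
\cT_\Lambda^\delta=\{Z\pi:\ \pi\in\cT_\Lambda,\ 1\le Z\le1+\delta\}.
\]
After rescaling, these are the inputs of a user who knows the normalising constant up to a factor $1+\delta$.

\section{Background}

\subsection{Sampling as descent over measures}

Along a gradient flow $\partial_t\mu_t=-\mathrm{grad}\,D(\mu_t|\pi)$ the divergence is non-increasing, whatever the metric. We use only the following consequence of this fact.

\begin{definition}\label{def:descent}
Let $\mu$ be a probability density and let $\cT$ be a set of unnormalised densities, called inputs. A dynamics on $\cT$ started at $\mu$ is a family of probability densities $(\mu_t^\gamma)_{t\ge0,\gamma\in\cT}$ with $\mu_0^\gamma=\mu$. For $\eta\ge0$, it is an $\eta$-descent for $D$ if
\[
D(\mu_t^\gamma|\pi)\le D(\mu|\pi)+\eta
\qquad\text{for all $t\ge0$ and $\gamma\in\cT$, where }\pi=\gamma/\textstyle\int\gamma .
\]
A $0$-descent is called a descent.
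\end{definition}

This covers gradient flows for the Wasserstein, Fisher--Rao and Stein metrics, and for any other metric, even one which is nonlocal or depends on the target and on time. It also covers minimising movement schemes, and flows whose speed depends on $Z$.

\begin{definition}\label{def:impl}
A black-box algorithm draws a random seed and makes a sequence of requests, each of which returns the restriction of the input $\gamma$ to a ball. It halts almost surely after finitely many requests and returns a point of $\R^d$. All its decisions are measurable functions of the seed and of the answers received so far.

A dynamics is implementable if, for all $t\ge0$ and $\epsilon>0$, there is a black-box algorithm whose output law is within $\dist$-distance $\epsilon$ of $\mu_t^\gamma$ for every input $\gamma$.
\end{definition}

The algorithm may depend on $\mu,t,\epsilon,D$ and the class of inputs. Its cost is unrestricted and may depend on $\gamma$. It can evaluate all derivatives of $\gamma$, integrate $\gamma$ exactly over bounded sets, or run interacting particles and return one of them.

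The familiar flows of KL are implementable on $\cT^\delta_\Lambda$. For the Wasserstein flow, run the Langevin diffusion and request a larger ball whenever it leaves the current one. The Fisher--Rao flow is proportional to $\gamma^{1-\theta}\mu^{\theta}$ with $\theta=e^{-t}$. By H\"older's inequality this function has mass at most $(1+\delta)^{1-\theta}\mu(A^c)^\theta$ outside a ball $A$, so one enlarges $A$ until this is negligible compared with the mass inside.

\subsection{Bregman divergences}

Given a convex function $\Phi$, put $b(s,u)=\Phi(s)-\Phi(u)-(s-u)\Phi'(u)$ and $\psi(u)=b(0,u)$. The separable Bregman divergence between functions $\nu\ge0$ and $\gamma>0$ is
\[
B_\Phi(\nu|\gamma)=\int b(\nu(x),\gamma(x))\,dx\in[0,\infty].
\]

\begin{assumption}\label{ass}
The function $\Phi:[0,\infty)\to\R$ is convex and continuous, it is differentiable on $(0,\infty)$, and $\int_{\R^d}\psi(e^{-|x|^2})\,dx<\infty$.
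\end{assumption}

Every differentiable convex function on $\R$ satisfies this, since then $\psi(u)=O(u)$ near $0$. So do the generators of the $\beta$-divergences $B_\beta$ with $\beta>0$. These are given by $B_1=\KL$ on probability densities and, for $\beta\ne1$, by
\begin{equation}\label{eq:beta}
b(s,u)=\frac{s^\beta-\beta su^{\beta-1}+(\beta-1)u^\beta}{\beta(\beta-1)} .
\end{equation}
The values $\beta\le0$ are excluded. For them the divergence between any two distinct Gaussians is infinite.

We have $b(s,u)=\int_u^s(s-r)\,d\Phi'(r)$ and $\psi(u)=\int_0^ur\,d\Phi'(r)$. Hence $\psi$ is continuous and non-decreasing, $\psi(0+)=0$, and $\psi(\gamma)$ is integrable whenever $\gamma$ is bounded by a multiple of a Gaussian. Every element of $\cT_\Lambda$ has such a bound. The same formulas give
\begin{equation}\label{eq:bineq}
b(s,u)\le b(s,u_0)+\psi(u)\quad(0<u_0\le u),\qquad\quad
b(u,cu)\le\psi(u)/c\quad(0<c\le1).
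\end{equation}
For the first inequality, note that $b(s,u)\le b(s,u_0)$ if $s\ge u$ and $b(s,u)\le\psi(u)$ if $s<u$. We also need a standard semicontinuity property, proved in Appendix~\ref{app:lsc}.

\begin{lemma}\label{lem:lsc}
Let $\nu_n,\nu\ge0$ have integral at most $1$, with $\int f\nu_n\to\int f\nu$ for all $f\in C_c(\R^d)$. Let $\gamma_n,\gamma$ be continuous and positive, with $\gamma_n\to\gamma$ locally uniformly. Then $\liminf_n\int_Ob(\nu_n,\gamma_n)\ge\int_Ob(\nu,\gamma)$ for every open set $O$.
\end{lemma}

\section{Main Result}

If $\Phi'(s)=a\log s+a'$ for constants $a,a'$, then $B_\Phi=a\KL$ on probability densities. We call $\Phi'$ \emph{logarithmic} on an interval if it has this form there. Below, $C_0\ge1$ is an absolute constant.

\begin{proposition}\label{prop:main}
Let $\Phi$ satisfy Assumption~\ref{ass}, and let $d\ge1$ and $\Lambda,\delta>0$.
\begin{itemize}
\item[(a)] Suppose that $\Phi'$ is logarithmic on $(0,\infty)$. From every initial density there is an implementable descent for $B_\Phi$ on $\{Z\pi:\pi\in\cT_\Lambda,\,Z>0\}$ which converges in total variation to the target, for every input.
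\item[(b)] Let $\pi\in\cT_\Lambda$, and suppose that $\Phi'$ is not logarithmic on $(0,\max\pi]$. There are $\eta>0$ and a positive probability density $\mu$, with $\mu-\pi\in C_c^\infty(\R^d)$, such that every implementable $\eta$-descent for $B_\Phi$ on $\cT_{C_0\Lambda}^\delta$ started at $\mu$ satisfies
\[
\dist(\mu_t^\pi,\pi)\ge\eta\qquad\text{for all }t\ge0 .
\]
\end{itemize}
In particular, if $B_\Phi$ is not a multiple of $\KL$, then (b) applies to every sufficiently concentrated Gaussian. For $B_\beta$ with $\beta>0$ and $\beta\ne1$, it applies to every $\pi\in\cT_\Lambda$.
\end{proposition}

\begin{proof}
For (a), take the law of the Gaussian random walk Metropolis chain after $\lfloor t\rfloor$ steps. It has a density, and it is simulated exactly from finitely many ratios of values of $\gamma$. The kernel preserves $\pi$, so KL does not increase, by the data processing inequality. The kernel is also $\pi$-irreducible and aperiodic. Such a chain converges to $\pi$ in total variation from $\pi$-almost every point \citep[Theorem~1]{tierney}, and hence from every density.

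For (b), the main step is to show that an implementable descent must also be a descent for wrongly normalised targets. Precisely, we claim that any implementable $\eta$-descent on $\cT_{C_0\Lambda}^\delta$, for any $\eta\ge0$ and any initial density $\mu$, satisfies
\begin{equation}\label{eq:transfer}
B_\Phi(\mu_t^\pi|c\pi)\le B_\Phi(\mu|c\pi)+\eta
\qquad\text{for all }t\ge0,\quad\frac1{1+\delta}\le c<1 .
\end{equation}
Fix $t$ and $c$. We may assume that $B_\Phi(\mu|c\pi)<\infty$.

\paragraph*{Step 1: a remote mode.}
Let $w=1/c-1\le\delta$ and $H_z=\{x:|x-z|\le|z|/3\}$. In Appendix~\ref{app:mode} we construct a Gaussian density $q$ and, for all large $|z|$, a function $\gamma_z$ such that
\begin{equation}\label{eq:mode}
\begin{gathered}
\gamma_z=\pi\ \text{ off }H_z,\qquad
\pi\le\gamma_z\le wq(\cdot-z)\ \text{ on }H_z,\\
\gamma_z=wq(\cdot-z)\ \text{ on the ball concentric with $H_z$ of half its radius,}
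\end{gathered}
\end{equation}
and such that $\pi_z:=\gamma_z/Z_z\in\cT_{C_0\Lambda}$, where $Z_z=\int\gamma_z$. All limits below are along a sequence with $|z|\to\infty$. By \eqref{eq:mode}, $1\le Z_z\le1+w$ and $Z_z\to1+w$. Thus $\gamma_z$ is an admissible input, $\pi_z\ge c\pi$, and
\begin{equation}\label{eq:loc}
\pi_z\to c\pi,\qquad\pi_z(\cdot+z)\to(1-c)q\qquad\text{locally uniformly.}
\end{equation}

\paragraph*{Step 2: the mode is not detected.}
Fix $\epsilon>0$, and run the algorithm of Definition~\ref{def:impl} on the inputs $\pi$ and $\gamma_z$ with the same seed. The two runs coincide unless the first one requests a ball which meets $H_z$. That run requests finitely many balls, so the probability $p_z$ of this event tends to $0$. Writing $\nu_z=\mu_t^{\gamma_z}$, we obtain $\dist(\nu_z,\mu_t^\pi)\le2\epsilon+2p_z$. As $\epsilon$ is arbitrary, $\nu_z\to\mu_t^\pi$ weakly. In particular the sequence is tight, so $\int f\,\nu_z(\cdot+z)\to0$ for all $f\in C_c(\R^d)$.

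\paragraph*{Step 3: the cost of the mode cancels.}
Let $J=\int\psi((1-c)q)<\infty$, and let $O$ be an open ball centred at $0$. For large $|z|$ the balls $O$ and $O+z$ are disjoint. We use $b\ge0$ outside them and apply Lemma~\ref{lem:lsc} on each, translating the second by $-z$. With \eqref{eq:loc}, this gives
\[
\liminf B_\Phi(\nu_z|\pi_z)\ge\int_Ob(\mu_t^\pi,c\pi)+\int_O\psi((1-c)q).
\]
Letting $O$ increase to $\R^d$, we find
\begin{equation}\label{eq:lower}
\liminf B_\Phi(\nu_z|\pi_z)\ge B_\Phi(\mu_t^\pi|c\pi)+J .
\end{equation}
Next we bound $B_\Phi(\mu|\pi_z)$ from above. Off $H_z$ the integrand is $b(\mu,\pi/Z_z)$, which by \eqref{eq:bineq} is at most the integrable function $b(\mu,c\pi)+\psi(\pi)$. Its integral over $H_z^c$ therefore tends to $B_\Phi(\mu|c\pi)$. On $H_z$, \eqref{eq:bineq}, \eqref{eq:mode} and dominated convergence give
\[
\int_{H_z}b(\mu,\pi_z)\le\int_{H_z}b(\mu,c\pi)+\int\psi(wq/Z_z)\longrightarrow J .
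\]
Hence
\begin{equation}\label{eq:upper}
\limsup B_\Phi(\mu|\pi_z)\le B_\Phi(\mu|c\pi)+J .
\end{equation}
The descent property for the input $\gamma_z$ reads $B_\Phi(\nu_z|\pi_z)\le B_\Phi(\mu|\pi_z)+\eta$. Together with \eqref{eq:lower} and \eqref{eq:upper}, it proves \eqref{eq:transfer}.

\paragraph*{Step 4: the initial law.}
Suppose that $\Phi'(s)-\Phi'(cs)$ were constant in $s\in(0,\max\pi]$ for each $c\in[1/(1+\delta),1)$. This is a local form of the functional equation in \citet{crucinio}. The continuous function $h(y)=\Phi'(e^y)$ would satisfy $h(y)-2h(y-\tau)+h(y-2\tau)=0$ for all $y\le\log\max\pi$ and $0<\tau\le\log(1+\delta)$. It would then be affine on this half-line, contrary to the hypothesis.

Since $\pi$ takes every value in $(0,\max\pi]$, we can therefore fix $c\in[1/(1+\delta),1)$ for which the continuous function $f=\Phi'(\pi)-\Phi'(c\pi)$ is not constant. Choose $\xi\in C_c^\infty(\R^d)$ with $\int\xi=0$ and $\int f\xi<0$. By \eqref{eq:bineq}, $B_\Phi(\pi|c\pi)$ is finite, and
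\[
B_\Phi(\pi+\epsilon\xi|c\pi)=B_\Phi(\pi|c\pi)+\epsilon\int f\xi+o(\epsilon).
\]
For a small $\epsilon>0$, the function $\mu=\pi+\epsilon\xi$ is thus a positive probability density with
\[
\kappa:=B_\Phi(\pi|c\pi)-B_\Phi(\mu|c\pi)>0 .
\]
By Lemma~\ref{lem:lsc} there is $\eta\in(0,\kappa/2]$ such that every probability density $\nu$ with $\dist(\nu,\pi)<\eta$ satisfies
\[
B_\Phi(\nu|c\pi)>B_\Phi(\pi|c\pi)-\kappa/2\ge B_\Phi(\mu|c\pi)+\eta .
\]
Neither $\mu$ nor $\eta$ depends on the dynamics. By \eqref{eq:transfer}, no $\mu_t^\pi$ is such a density.
\end{proof}

Consequently, for a separable Bregman divergence other than KL, no metric yields a gradient flow on log-smooth targets which is both implementable and convergent. Condition \eqref{eq:plugin} is incompatible with $\kappa>0$, so Step~4 also recovers \citet[Proposition~1]{crucinio} on $\R^d$.

\begin{remark}
The bad initial laws can be very natural. Let $\beta>1$, and consider an implementable descent for $B_\beta$ which uses no information on $Z$. Then \eqref{eq:transfer} holds with $\eta=0$ for all $c\in(0,1)$, and letting $c\to0$ gives $\int(\mu_t^\pi)^\beta\le\int\mu^\beta$. So the dynamics cannot approach a Gaussian target from any wider Gaussian.
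\end{remark}

\begin{remark}
The argument also applies to the squared maximum mean discrepancy $\|\mu-\pi\|_k^2$, whose flow is studied by \citet{arbel}. Here $\|\nu\|_k^2=\iint k(x-y)\nu(dx)\nu(dy)$, and we assume that $k\not\equiv0$ is continuous, positive semi-definite and vanishes at infinity. By \eqref{eq:mode}, $\pi_z-c\pi-(1-c)q(\cdot-z)\to0$ in $L^1$. Hence
\[
\|\nu_z-\pi_z\|_k^2\to\|\nu-c\pi\|_k^2+(1-c)^2\|q\|_k^2
\]
whenever $\nu_z\to\nu$ weakly. This replaces Step~3, and shows that an implementable descent satisfies $\|\mu_t^\pi-c\pi\|_k\le\|\mu-c\pi\|_k$. Let $\pi$ be Gaussian, so that $\|\pi\|_k>0$, and let $\mu=c\pi+(1-c)\mathcal N(0,\sigma^2I)$. For large $\sigma$ we have $\|\mu-c\pi\|_k<\|\pi-c\pi\|_k$, so $\mu_t^\pi$ stays away from $\pi$.
\end{remark}

Proposition~\ref{prop:main} uses modes which are arbitrarily far away. The next result shows that confining them to a known ball still leaves an exponential cost. Let $\pi_*=\mathcal N(0,I_d)$, and let $\cG_\Lambda$ be the set of targets in $\cT_\Lambda$ which are proportional to $\pi_*$ on $\{|x|>\Lambda\sqrt d\}$. A \emph{query} returns the value of $\gamma$ and all its derivatives at one point. Algorithms are as in Definition~\ref{def:impl}, with queries in place of requests.

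\begin{proposition}\label{prop:exp}
Let $\beta>0$ and $\beta\ne1$. There are constants $\Lambda,\sigma>0$ and a sequence $\epsilon_d\to0$, depending only on $\beta$, with the following property. Let $\mu=\mathcal N(0,\sigma^2I_d)$. Suppose that, on every input $\gamma=Z\pi$ with $\pi\in\cG_\Lambda$ and $Z>0$, the output of an algorithm has a density $\nu^\gamma$ with $B_\beta(\nu^\gamma|\pi)\le B_\beta(\mu|\pi)$. If the expected number of queries on the input $\pi_*$ is at most $2^d$, then
\[
\TV(\nu^{\pi_*},\pi_*)\ge1-\epsilon_d .
\]
For $\beta=1$ and any initial density $\mu$, two queries suffice to satisfy the same descent inequality with $\nu^{\pi_*}=\pi_*$.
\end{proposition}

\begin{proof}
For $\beta=1$, draw a point from $\mu$ and make one independence Metropolis--Hastings step with proposal $\pi_*$. This does not increase KL, and on the input $\pi_*$ the proposal is always accepted.

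Let $\beta\ne1$. It suffices to consider large $d$. Let $r\in(0,1/9)$ be a constant chosen below, and put $R=4\sqrt d/r$, $w=e^{R^2/6}$ and $M=\max\pi_*$. For $|z|=R$, Appendix~\ref{app:mode} provides $\gamma_z$ satisfying \eqref{eq:mode} with $\pi=q=\pi_*$ and $H_z=\{|x-z|\le rR\}$. Its normalisation $\pi_z$ lies in $\cG_\Lambda$, where $\Lambda$ depends only on $r$. Since $rR/2=2\sqrt d$, Markov's inequality gives $Z_z\ge3w/4$. Hence
\begin{equation}\label{eq:pz}
\pi_z\le\frac{4\pi_*}{3w}\ \text{ off }H_z,\qquad
\pi_z\le\frac43\pi_*(\cdot-z)\ \text{ on }H_z .
\end{equation}

Take a maximal subset of the sphere $\{|z|=R\}$ for which the balls $H_z$ are disjoint. The balls of radius $3rR$ with the same centres cover the shell $\{(1-r)R\le|x|\le(1+r)R\}$. Comparing volumes, we see that there are at least $(3r)^{-d}$ centres for large $d$. So for one centre $z$, the probability that the run on $\pi_*$ queries or returns a point of $H_z$ is at most
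\[
(2^d+1)(3r)^d\le p:=(9r)^d .
\]
Put $\nu=\nu^{\gamma_z}$. Running the algorithm on both inputs with the same seed shows that $\TV(\nu,\nu^{\pi_*})\le p$ and $\nu(H_z)\le p$. It remains to find a set $A$ with $\pi_*(A)\to1$ and $\nu(A)\to0$, at rates depending only on $\beta$.

\paragraph*{Case $\beta>1$.}
Take $\sigma=10$ and $9r=10^{-\beta}$. By \eqref{eq:beta}, the descent inequality for $\pi_z$ and \eqref{eq:pz},
\[
\int\nu^\beta\le\int\mu^\beta+\beta\int\nu\,\pi_z^{\beta-1}
\le M^{\beta-1}\Big[10^{-(\beta-1)d}+\beta(4/3)^{\beta-1}(w^{1-\beta}+p)\Big].
\]
Since $w\ge e^{24d}$ and $p=10^{-\beta d}$, this is at most $2(10^{-d}M)^{\beta-1}$ for large $d$. Let $A=\{|x|^2\le2d\}$, so that $\pi_*(A)\to1$. As $\pi_*\ge Me^{-d}$ on $A$, the volume of $A$ is at most $e^d/M$. H\"older's inequality gives
\[
\nu(A)^\beta\le(e^d/M)^{\beta-1}\int\nu^\beta\le2(e/10)^{(\beta-1)d}\to0 .
\]

\paragraph*{Case $\beta<1$.}
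Take $\sigma=1/2$, and let $C$ denote constants depending only on $\beta$. Young's inequality gives $s^\beta\le\frac\beta2su^{\beta-1}+Cu^\beta$. So \eqref{eq:beta} and the descent inequality imply
\[
\int\nu\,\pi_z^{\beta-1}\le2\int\mu\,\pi_z^{\beta-1}+C\int\pi_z^\beta .
\]
Let $g(x)=e^{(1-\beta)|x|^2/2}$. Then $\pi_z^{\beta-1}\le(Z_z/M)^{1-\beta}g$, with equality off $H_z$. By \eqref{eq:pz}, we also have $\int\pi_z^\beta\le3\int\pi_*^\beta=3M^{\beta-1}\beta^{-d/2}$. Therefore
\[
\int_{H_z^c}g\nu\le2\int g\mu+Cw^{\beta-1}\beta^{-d/2}.
\]
Choose $r$ so small that the last term tends to $0$. Next, $\int g\mu=(1-(1-\beta)/4)^{-d/2}\le e^{(1-\beta)d/6}$. Let $A=\{|x|^2\ge d/2\}$, so that $\pi_*(A)\to1$ and $g\ge e^{(1-\beta)d/4}$ on $A$. For large $d$ we obtain $\nu(A)\le3e^{-(1-\beta)d/12}+p\to0$.
\end{proof}

\section{Alternative Conditions}
\label{sec:conditions}

We now consider divergences which need not be integrals of a function of the two densities. Some restriction is needed, in view of the examples in the introduction. We study two: symmetry and locality.

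For the first, take the state space $\N$ and finitely supported measures. Let $D(\mu|\pi)\in[0,\infty]$ be defined whenever $\supp\mu\subseteq\supp\pi$, and be lower semicontinuous in $\mu$. Call $D$ \emph{symmetric} if it is unchanged when the same permutation of $\N$ is applied to both arguments. In Definitions~\ref{def:descent} and~\ref{def:impl}, the inputs are now all finitely supported $\gamma\ge0$ with $\supp\mu\subseteq\supp\gamma$, and we require $\supp\mu_t^\gamma\subseteq\supp\gamma$. A request returns one value of $\gamma$, and $\dist$ is replaced by $\TV$.

A general Bregman divergence is $\phi(\mu)-\phi(\pi)-\langle\nabla\phi(\pi),\mu-\pi\rangle$. Here $\phi$ is a permutation-invariant function which, on the simplex over each finite set, is convex, continuous, and differentiable in the relative interior.

\begin{proposition}\label{prop:sym}
For a symmetric divergence $D$, the following are equivalent.
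\begin{itemize}
\item[(i)] From every $\mu$ there is an implementable descent for $D$ which converges to the target for every input.
\item[(ii)] $D(\pi_A|\pi)\le D(\mu|\pi)$ whenever $\supp\mu\subseteq A\subseteq\supp\pi$, where $\pi_A$ is $\pi$ conditioned on $A$.
\end{itemize}
A general Bregman divergence satisfies these conditions if and only if it is a multiple of $\KL$.
\end{proposition}

\begin{proof}
Assume (ii). For $t>0$ let $\mu_t^\gamma$ be the target conditioned on $\supp\mu\cup\{i:i\le t\}$. This is an implementable descent, and it equals the target for large $t$.

Assume (i), and fix $\mu,A,\pi$ as in (ii). For large $n$, let $\gamma_n$ be the image of $\pi/\pi(A)$ under a permutation which fixes $A$ pointwise and moves $\supp\pi\setminus A$ beyond $n$. Then $\gamma_n=\pi_A$ on $\{i\le n\}$. As in Step~2 above, $\mu_t^{\gamma_n}\to\mu_t^{\pi_A}$ in total variation. Undoing the permutations, we obtain laws $\nu_n$ on $\supp\pi$ with $\nu_n\to\mu_t^{\pi_A}$ and, by symmetry, $D(\nu_n|\pi)\le D(\mu|\pi)$. Letting $n\to\infty$ and then $t\to\infty$ gives (ii), by lower semicontinuity.

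The KL divergence satisfies (ii) because $\KL(\mu|\pi)=\KL(\mu|\pi_A)-\log\pi(A)$. Conversely, let a Bregman divergence satisfy (ii). Write $\partial_{ij}$ for the derivative in the direction $e_i-e_j$, where $e_i$ is the unit mass at $i$. For $A=\{i,j\}\subseteq\supp\pi$, the first-order condition at the minimiser $\pi_A$ reads
\[
\partial_{ij}\phi(\pi)=\partial_{ij}\phi(\pi_A)=:g(\log(\pi_i/\pi_j)).
\]
The function $g$ is the same for all pairs by symmetry, and is non-decreasing by convexity. Since $\partial_{ij}+\partial_{jk}=\partial_{ik}$, it is additive. Hence $g(s)=as$ with $a\ge0$, and $\phi(\pi)-a\sum_i\pi_i\log\pi_i$ is constant on each simplex.
\end{proof}

Properties like (ii) are postulated in axiomatic treatments of inference \citep{csiszar,tresor}. Here (ii) is derived from the existence of a sampler. Symmetry cannot be dropped. Add to the negative entropy the term $(\mu_1^2+\mu_2^2)^{1/2}$, a homogeneous generator of the kind studied by \citet{dlp}. The Bregman divergence of this term vanishes at $(\pi_A,\pi)$ when $\{1,2\}\subseteq A$. So conditioning on growing sets which contain $\supp\mu\cup\{1,2\}$ is still a descent.

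The second restriction is a local form of \eqref{eq:plugin}, and requires neither symmetry nor a Bregman structure. Let $(E,\lambda)$ be a $\sigma$-finite measure space, and let $\cP_+$ be the set of almost everywhere positive probability densities. Consider the condition
\begin{equation}\label{eq:local}
\begin{gathered}
D(\mu|\pi)+D(\mu'|\pi')=D(\mu'|\pi)+D(\mu|\pi')\\
\text{whenever, for some set $A$, $\pi'/\pi$ is constant on $A$ and $\mu=\mu'$ off $A$.}
\end{gathered}
\end{equation}
It says that the gain from moving mass within $A$ is determined by the restriction to $A$ of an unnormalised target. For a finite divergence $\int L(x,\mu(x),\pi(x))\,d\lambda(x)$, this gain involves only the values of $\pi$ on $A$, so \eqref{eq:plugin} implies \eqref{eq:local}. This applies to both $f$-divergences and separable Bregman divergences.

\begin{proposition}\label{prop:local}
Suppose that $E$ contains three disjoint non-null sets. Let $D:\cP_+\times\cP_+\to[0,\infty]$ vanish on the diagonal, be finite when $\mu/\pi$ takes finitely many values, and be lower semicontinuous in $\mu$ for the $L^1$ norm. Then \eqref{eq:local} holds if and only if $D=a\KL$ for some $a\ge0$, with $0\cdot\infty=0$. If $E$ is finite, semicontinuity need not be assumed.
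\end{proposition}

\begin{proof}
Split $\KL$ into integrals over $A$ and $A^c$. If $\pi'=c\pi$ on $A$, replacing $\pi$ by $\pi'$ changes the first integral by $-\mu(A)\log c$. Both this change and the second integral are the same for $\mu$ and $\mu'$. So $\KL$ satisfies \eqref{eq:local}.

We prove the converse for positive probability vectors on $n\ge3$ points, with no regularity assumption. Appendix~\ref{app:general} deduces the general case. For $u\in\R^n$, let $\pi^u$ be proportional to $(e^{u_i})_i$, and put $G(p,u)=D(p|\pi^u)-D(p|\pi^0)$. By \eqref{eq:local} with $A=\{i\}^c$, we can write $G(p,se_i)=h_i(p_i,s)$.

Consider a transfer $p'=p+r(e_i-e_j)$ with $0<r<p_j$. By \eqref{eq:local} with $A=\{i,j\}$, the difference $G(p',u)-G(p,u)$ depends on $u$ only through $s=u_i-u_j$. Evaluating it at $se_i$ and at $-se_j$ gives
\[
G(p',u)-G(p,u)=h_i(p_i+r,s)-h_i(p_i,s)=h_j(p_j-r,-s)-h_j(p_j,-s).
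\]
Because $n\ge3$, the pair $(p_i,p_j)$ ranges over the open triangle $p_i>0$, $p_j>r$, $p_i+p_j<1$. The middle expression involves neither $p_j$ nor $j$, and the last involves neither $p_i$ nor $i$. Moreover, any two ordered pairs of distinct indices are linked by changing one index at a time. So the common value is a function $K(r,s)$ of $r\in(0,1)$ and $s\in\R$ alone. Two successive transfers from $j$ to $i$ show that $K(r+r',s)=K(r,s)+K(r',s)$ when $r+r'<1$. Routing a transfer through a third point shows that $K(r,\cdot)$ is additive.

Now take $u=\log p$ and $u=\log p'$, and subtract:
\[
0\le D(p'|p)+D(p|p')=-K\Big(r,\log\frac{(p_i+r)p_j}{p_i(p_j-r)}\Big).
\]
For fixed $r$, the logarithm ranges over a non-degenerate interval of positive numbers. An additive function which is bounded above on an interval is linear. Hence $K(r,s)=-\ell(r)s$ with $\ell\ge0$. As $\ell$ is additive and non-negative, $\ell(r)=ar$ with $a\ge0$.

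Put $N=D-a\KL$. We have shown that $N(p|\pi)-N(p|\pi^0)$ is unchanged by transfers. Any two positive probability vectors are joined by finitely many transfers, so this difference does not depend on $p$. Since $N(\pi|\pi)=0$, it follows that $N(p|\pi)=g(p)-g(\pi)$ with $g=N(\cdot|\pi^0)$. Finally, $D\ge0$ gives
\[
|g(p)-g(\pi)|\le a\max\{\KL(p|\pi),\KL(\pi|p)\}=O(|p-\pi|^2)\qquad\text{as }p\to\pi .
\]
So $g$ has zero derivative everywhere, and $N=0$.
\end{proof}

On two points \eqref{eq:local} holds for every $D$, so three sets are necessary. The use of an inequality in place of regularity recalls the characterisation of the logarithmic scoring rule, which goes back to \citet{aczel}. Characterisations of KL by the chain rule, such as that of \citet{leinster}, assume symmetry and relate spaces of different sizes. Proposition~\ref{prop:local} concerns a single space.

\section{Discussion}

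Proposition~\ref{prop:main} shows that a separable Bregman divergence other than KL needs the normalising constant regardless of the metric and of the numerical scheme. An algorithm cannot exclude that the target has further mass in a region it has not visited. It must therefore avoid increasing $B_\Phi(\cdot|c\pi)$ for all plausible $c$ at once, and only for KL is this compatible with convergence to $\pi$. The situation for $f$-divergences is different, since every Markov chain which preserves $\pi$ is a descent for all of them.

The lower bounds require descent on a class which contains multimodal targets, although the failure to converge occurs on a Gaussian. They say nothing about methods whose guarantee is restricted to log-concave targets. We also have not classified the non-separable Bregman divergences on $\R^d$. The example after Proposition~\ref{prop:sym} suggests that such a classification would have to allow homogeneous generators alongside the entropy.

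\appendix

\section{Lower semicontinuity of Bregman divergences}
\label{app:lsc}

We prove Lemma~\ref{lem:lsc}. For $g>0$ let
\[
T(s,u;g)=b(g,u)+(\Phi'(g)-\Phi'(u))(s-g)=b(s,u)-b(s,g).
\]
This is affine in $s$, its coefficients are continuous in $(u,g)$, and it is at most $b(s,u)$. Let $\zeta\in C_c(O)$ with $0\le\zeta\le1$, and let $g$ be a continuous positive function. Then
\[
\liminf_n\int_Ob(\nu_n,\gamma_n)\ge\lim_n\int\zeta\,T(\nu_n,\gamma_n;g)=\int\zeta\,T(\nu,\gamma;g).
\]
By dominated convergence, the inequality between the outer terms extends to measurable $g$ with values in $[1/k,k]$, for any $k\ge1$. Take $g_k=\min\{k,\max\{1/k,\nu\}\}$. Then $b(\nu,g_k)$ decreases to $0$ pointwise; where $\nu=0$ this uses $\psi(0+)=0$. By monotone convergence, the right-hand side tends to $\int\zeta\,b(\nu,\gamma)$. Finally, let $\zeta$ increase to the indicator of $O$.

\section{Adding a remote mode}
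\label{app:mode}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\pi=e^{-V}\in\cT_\Lambda$, with $\nabla^2V\succeq mI$ outside a compact set, so that $m\le\Lambda$. Let $q=\mathcal N(0,I/m)$, $w>0$ and $0<r\le1/3$. Put $H_z=\{|x-z|\le r|z|\}$ and
\[
U(x)=\log\frac{wq(x-z)}{\pi(x)},\qquad
\chi_z(x)=\chi\Big(\frac{|x-z|}{r|z|}\Big),\qquad
\gamma_z=\pi e^{\chi_zU}.
\]
With $C$ denoting absolute constants, $|\nabla\chi_z|\le C/(r|z|)$ and $\|\nabla^2\chi_z\|\le C/(r|z|)^2$. Suppose that
\begin{equation}\label{eq:U}
0\le U\le\Lambda|z|^2,\qquad|\nabla U|\le2\Lambda|z|,\qquad\|\nabla^2U\|\le2\Lambda\qquad\text{on }H_z .
\end{equation}
Then \eqref{eq:mode} holds, and the product rule gives $\|\nabla^2\log\gamma_z\|\le C\Lambda/r^2$. Since $\gamma_z=\pi$ off a compact set, its normalisation lies in $\cT_{C\Lambda/r^2}$. We check \eqref{eq:U} in the two cases used above.

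\paragraph*{Proposition~\ref{prop:main}.}
Here $r=1/3$, $w$ is fixed and $|z|\to\infty$. Integrating the Hessian bounds along rays gives
\[
\tfrac m2|x|^2-O(|x|)\le V(x)\le\tfrac\Lambda2|x|^2+O(|x|),\qquad|\nabla V(x)|\le\Lambda|x|+O(1).
\]
On $H_z$ we have $\frac23|z|\le|x|\le\frac43|z|$ and $U=V-\frac m2|x-z|^2+O(1)$. Hence
\[
\tfrac m6|z|^2-O(|z|)\le U\le\tfrac89\Lambda|z|^2+O(|z|),\qquad
|\nabla U|\le\tfrac53\Lambda|z|+O(1),\qquad
\|\nabla^2U\|\le\Lambda+m .
\]
So \eqref{eq:U} holds for large $|z|$, and we may take $C_0=\max\{1,9C\}$.

\paragraph*{Proposition~\ref{prop:exp}.}
Here $\pi=q=\pi_*$, $|z|=R$ and $w=e^{R^2/6}$. The function $U(x)=x\cdot z-R^2/3$ is affine with gradient $z$, and takes values in $[R^2/3,R^2]$ on $H_z$. So \eqref{eq:U} holds with $\Lambda=1$. Moreover, $H_z$ lies in the centred ball of radius $4R/3=16\sqrt d/(3r)$. After enlarging $C$, we conclude that $\pi_z\in\cG_{C/r^2}$.

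\section{The local condition on general spaces}
\label{app:general}

We complete the proof of Proposition~\ref{prop:local} by approximation with simple functions, a standard way of extending characterisations of KL from finite spaces (see, e.g., \citealp{gagne}).

Call $\nu\in\cP_+$ a simple tilt of $\pi$ if $\nu/\pi$ takes finitely many values. Fix a partition of $E$ into $n\ge3$ non-null sets. The densities $\nu$ for which $\nu/\pi$ is constant on each cell are parametrised by their cell masses, and the finite case applies to them. Passing to common refinements, we find $a_\pi\ge0$ such that $D=a_\pi\KL$ on all pairs of simple tilts of $\pi$.

\paragraph*{Upper bound.}
Let $\mu\in\cP_+$ and $f=\log(\mu/\pi)$. Obtain $f_n$ by rounding $f$ towards $0$ to a multiple of $2^{-n}$ and truncating at $\pm n$. Let $\pi_n\propto e^{f_n}\pi$. Monotone convergence on $\{f>0\}$ and dominated convergence on $\{f\le0\}$ give
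\[
\pi_n\to\mu\ \text{ in }L^1,\qquad
\KL(\pi_n|\pi)\to\KL(\mu|\pi),\qquad
\int\log(\pi_n/\pi)\,d\mu\to\KL(\mu|\pi).
\]
By lower semicontinuity, $D(\mu|\pi)\le a_\pi\KL(\mu|\pi)$. In particular, $D$ is finite on every pair on which $\KL$ is finite.

\paragraph*{Lower bound.}
List the non-null level sets of $f_n$ as $A_1,\dots,A_l$, starting with $\{f_n=n\}$ if it is non-null. Put $\mu^{(0)}=\mu$. Obtain $\mu^{(k)}$ from $\mu^{(k-1)}$ by replacing its restriction to $A_k$ with the multiple of $\pi$ which has the same mass there. For $k\ge1$ the ratio $\mu^{(k)}/\pi$ is bounded, so $D(\mu^{(k)}|\pi)$ and $D(\mu^{(k)}|\pi_n)$ are finite. Apply \eqref{eq:local} on $A_1,\dots,A_l$ in turn. Since $\mu^{(l)}$ is a simple tilt of $\pi$, we obtain
\[
D(\mu|\pi)=D(\mu|\pi_n)+D(\mu^{(l)}|\pi)-D(\mu^{(l)}|\pi_n)
=D(\mu|\pi_n)+a_\pi\int\log(\pi_n/\pi)\,d\mu .
\]
Using $D(\mu|\pi_n)\ge0$ and letting $n\to\infty$, we conclude that $D(\mu|\pi)=a_\pi\KL(\mu|\pi)$.

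\paragraph*{The constant.}
Suppose that $\pi'/\pi$ is constant on a set $A$ which is a union of two disjoint non-null sets. Let $\mu\propto\min\{\pi,\pi'\}$. Obtain $\mu'\ne\mu$ by multiplying $\mu$ by positive constants on these two sets, keeping $\mu(A)$ fixed. Then
\[
\KL(\mu'|\pi)-\KL(\mu|\pi)=\KL(\mu'|\pi')-\KL(\mu|\pi')=\KL(\mu'|\mu)>0,
\]
and all terms are finite. So \eqref{eq:local} gives $a_\pi=a_{\pi'}$.

If $E$ contains four disjoint non-null sets, choose $A$ so that both $A$ and $A^c$ split in this way. Any $\pi,\pi'\in\cP_+$ then have the same constant as the normalisation of $\pi1_A+\pi'1_{A^c}$. Otherwise $E$ consists of three atoms, and all densities are simple tilts of one another. In both cases $a_\pi$ does not depend on $\pi$.

\end{document}
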